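# GUARANTEED SAVINGS OF EMPIRICAL BEST PREDICTION FOR SMALL AREA PROPORTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed logistic model with area level covariates and normal random effects, the best predictor of an area proportion has a smaller mean squared error (MSE) than the sample proportion. With $n$ observations in the area, however, many non-normal distributions generate exactly the same data. Let $\Lambda_n$ be the supremum, over these distributions and all parameter values, of the fraction of the savings that is lost. We prove that $\Lambda_2=2$, $\Lambda_3=1/2$, $\Lambda_n\le1/2$ for all $n\ge3$, and $\Lambda_n=4^{-n}$ up to a polynomial factor. Suppose next that there are $m$ areas, $m$ large, with bounded covariates and bounded sample sizes of at least three. For any $K=o(m)$ we construct a predictor that, under the model and with consistent parameter estimates, equals the empirical best predictor with probability tending to one. For every fixed vector of true proportions, its average MSE exceeds that of the sample proportions by at most $\exp(-2^K)$. The resulting trade-off between $K$ and the relative savings loss is asymptotically optimal. With two observations per area no such predictor exists.

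*Key words and phrases:* Admissibility, empirical best predictor, mixed logistic model, moment problem, relative savings loss, Sturm comparison.

## 1. Introduction

Model based small area estimates are published in place of direct survey estimates because they are expected to be more accurate. The evidence for this is usually an MSE computed under the model, together with a check that the model fits. For binary data the check is necessarily incomplete. A sample of size $n$ reveals only $n$ moments of the distribution of the area proportion, whereas the MSE of a nonlinear predictor can involve $n+1$ moments (see Robbins (1956)).

Jiang and Lahiri (2001) developed the best predictor (BP) and the empirical best predictor (EBP) for the mixed logistic model. Their Example 6.2 concerns the following case.

**Model.** (i) Given $p_1,\dots,p_m$, the responses $y_{ij}$, $1\le i\le m$, $1\le j\le n_i$, are independent Bernoulli($p_i$) variables.

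(ii) $\operatorname{logit}(p_i)=x_i^t\beta+\alpha_i$, where the $\alpha_i$ are independent $N(0,\sigma^2)$ and $\sigma>0$.

For bounded $n_i$ they showed that the relative savings loss (RSL) of the EBP, in the sense of Efron and Morris (1973), is $O(m^{-1})$. Thus the EBP eventually beats the sample proportion $\bar y_i$ at each fixed parameter value. We ask how far this conclusion can be extended. Does it survive the departures from (ii) that no data can reveal? Can it be made to hold for all values of the $p_i$?

The closest work on the first question concerns arbitrary priors with $n$ known moments. Skibinsky (1968) bounded the excess of the minimax risk over the Bayes risk by $2^{-n}$. Sivaganesan and Berger (1993) studied the range of the posterior mean. Li and Yang (2026) showed that the worst unavoidable regret is $(3.583\ldots)^{-n}$ up to a polynomial factor. These risk bounds are absolute. The savings of the BP tend to zero for rare events and for large $\sigma$, so such bounds do not determine even the sign of the true savings uniformly in the parameters. Our bounds are relative to the savings, and they fail for general priors (Example 3.1).

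On the second question, the vector of sample proportions is admissible (Johnson (1971); Gutmann (1982)), so some excess risk must be tolerated. Xie *et al.* (2016) and Chen and Lei (2026) obtained asymptotic guarantees for linear shrinkage rules by estimating their risk. Chen and Lei identified the $n$-th difference of a rule as the obstacle to unbiased risk estimation, and left Bayes rules for future work. We treat the nonlinear EBP itself and determine how small the tolerance can be.

Section 2 defines the undetectable alternatives, and Section 3 bounds the savings under them. Section 4 uses this bound to construct a safeguarded EBP. Section 5 gives a matching lower bound for its tolerance. Section 6 contains a discussion, and Section 7 the proofs.

## 2. The best predictor under undetectable alternatives

In this section and the next we fix an area and drop its index. Let $\eta=\operatorname{logit}(p)\sim N(\mu,\sigma^2)$, let $G$ be the distribution of $p$, and put $q=1-p$. Given $p$, let $Y\sim\mathrm{Bin}(n,p)$, where $n\ge2$. The BP is $\psi(Y)=E_G(p\mid Y)$. If $p$ actually has distribution $H$, the savings of the BP are
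$$S_H=\int\Pi(p)\,H(dp),\qquad \Pi(p)=E_p\{(Y/n-p)^2-(\psi(Y)-p)^2\}.$$

We call a distribution $H$ on $[0,1]$ a *twin* of $G$ if its first $n$ moments are those of $G$. If the $p_i$ are drawn independently from twins of their model distributions, the data have exactly the model distribution. The EBP, its MSE estimator and every diagnostic then behave as they do under the model. Yet, with a consistent parameter estimator, the limiting savings of the EBP are $S_H$ rather than $S_G$. Define
$$\Lambda_n=\sup_{\mu,\sigma}\ \sup_{H\text{ a twin of }G}\ (1-S_H/S_G).\tag{2.1}$$

We use the notation
$$w_j(H)=E_H(p^jq^{n+1-j}),\quad w_j=w_j(G),\quad B_j=\binom{n-1}{j-1},\quad \gamma_j=1-n\{\psi(j)-\psi(j-1)\},$$
$$L=\sum_{k=0}^n(-1)^{n-k}\binom nk\psi(k),\qquad V=E_G(pq)=\sum_{j=1}^nB_jw_j.$$

LEMMA 2.1. *Let $H$ be a twin of $G$ and $t=E_Hp^{n+1}-E_Gp^{n+1}$. Then $w_j(H)=w_j+(-1)^{n+1-j}t$, and*
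$$S_G=\frac1n\sum_{j=1}^nB_j\gamma_jw_j,\qquad S_H-S_G=\frac2n\sum_{j=1}^nB_j\gamma_j\{w_j(H)-w_j\}=2tL.\tag{2.2}$$

The extreme twins are classical. Take $\varpi\in\{1,pq\}$ if $n$ is odd, and $\varpi\in\{p,q\}$ if $n$ is even. Let $P$ be the monic orthogonal polynomial for $\varpi\,dG$ such that
$$Q=\varpi P^2\tag{2.3}$$
has degree $n+1$. Then $0\le Q\le1$ on $[0,1]$, and the two choices of $\varpi$ give leading coefficients $1$ and $-1$. The corresponding Gauss, Lobatto or Radau quadrature formula is a twin of $G$ supported on the zeros of $Q$ (Karlin and Studden (1966), Chapters II and IV).

## 3. The savings that cannot be lost

THEOREM 3.1. *We have $\Lambda_2=2$, $\Lambda_3=1/2$, and $\Lambda_n\le1/2$ for every $n\ge3$.*

Thus, with three or more observations, every twin preserves at least half of the savings. With two observations, the savings can turn into a loss of almost the same size.

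THEOREM 3.2. *There is an absolute constant $C$ such that, for every $n\ge2$,*
$$2\binom{n-1}{\lfloor n/2\rfloor}^{-2}\le\Lambda_n\le n^C4^{-n}.\tag{3.1}$$

The left side is of order $n4^{-n}$, so the base 4 is exact.

Both theorems rest on properties of the function
$$M(z)=\int e^{z\eta}\cosh^{-n}(\eta/2)\,e^{-\eta^2/2\sigma^2}d\eta.$$
Put $a=-\mu/\sigma^2$, $\tau=n\sigma^2$ and $R(s)=\log M(s-n/2-a)$. Then $R'(k)=E_G(\eta\mid Y=k)$. The posterior score $k-np-(\eta-\mu)/\sigma^2$ has posterior mean zero. This links the BP of the proportion to the BP of the random effect:
$$\psi(k)=\frac kn-\frac{R'(k)-\mu}{n\sigma^2},\qquad \gamma_j=\frac{R'(j)-R'(j-1)}{\sigma^2}.\tag{3.2}$$

LEMMA 3.1. *For $1\le j\le n$, we have $(1+\tau/4)^{-1}\le\gamma_j\le1$. Both $\gamma_j$ and $w_j$ are nondecreasing functions of $|j-(n+1)/2-a|$.*

This ordering gives the upper bounds in Theorem 3.1. For Theorem 3.2 we also need the cancellation in the alternating sum $L$, since bounding its terms separately loses a factor of about $2^n$. We obtain the cancellation from a contour integral, which the next lemma makes possible.

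LEMMA 3.2. *$M$ has no zeros in the strip $|\operatorname{Re}z|\le n/2+nX$, where*
$$X=\min_{u>0}\left\{\frac1{e^u-1}+\frac u{2\tau}\right\}.$$
*The minimum is attained at $\cosh u=1+\tau$.*

*Example 3.1.* For no $n$ does the bound $1/2$ extend to arbitrary priors. Let $\nu_1$ be the $n$-point Gauss formula for Lebesgue measure on $[0,1]$. Perturb its weights to obtain a positive measure $\nu_2$ with the same moments up to order $n-2$ and a different moment of order $n-1$. For small $b>0$, let $H$ and $G$ equal $b\nu_1/(pq)$ and $b\nu_2/(pq)$ on $(0,1)$. Add atoms at 0 and 1 so that each has mass 1 and mean $1/2$. Then $G$ and $H$ are twins.

Write $d_H(k)=E_H(p\mid Y=k)-k/n$, and define $d_G$ in the same way. For $0<k<n$, $d_H(k)=0$, while $d_G(k)$ is a nonzero constant. Also $d_H(0)$ and $d_H(n)$ are $O(b)$. Hence $Ed_H^2=O(b^2)$, while $S_G=Ed_G^2$ is of exact order $b$. Since $S_H=2E(d_Gd_H)-Ed_G^2$, we get $S_H/S_G\to-1$ as $b\to0$.

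## 4. A safeguarded empirical best predictor

We return to $m$ areas. As in Section 5 of Jiang and Lahiri (2001), assume that $n_i\le N_0$ and that the $x_i$ are bounded and of fixed dimension. Let $\theta=(\beta^t,\sigma)^t$ and $y_{i\cdot}=\sum_jy_{ij}$. Let $\psi(\theta)$ be the vector of BPs $\psi_i(y_{i\cdot};\theta)$, so that the EBP is $\hat p=\psi(\hat\theta)$.

Write $\|v\|^2=m^{-1}\sum_iv_i^2$. For a predictor $\delta$ with values in $[0,1]^m$, define
$$\mathcal E(\delta)=\sup_{p\in[0,1]^m}E_p\{\|\delta-p\|^2-\|\bar y-p\|^2\}.$$
Here $E_p$ uses only part (i) of the model.

In general the savings $\Pi(p)$ have no unbiased estimator. Theorem 3.1 provides a conservative estimator that is still informative under the model.

LEMMA 4.1. *In the setting of Section 2, let $n\ge3$. There is a function $g$, bounded by a constant depending only on $n$, such that $E_pg(Y)\le\Pi(p)$ for all $p\in[0,1]$ and $E_Gg(Y)\ge S_G/2$.*

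Let $g_i(\cdot\,;\theta)$ be this function for area $i$. Let $\Theta_m$ consist of the first $m$ terms of a fixed sequence that is dense in the parameter space. Put
$$U=\max_{\vartheta\in\Theta_m}\frac1m\sum_{i=1}^m\{g_i(y_{i\cdot};\vartheta)-2|\hat p_i-\psi_i(y_{i\cdot};\vartheta)|\}.$$

We shall use the EBP only when $U$ shows that it is beneficial. The rare errors of this test are paid for by a slight shrinkage of $\bar y$. Call area $i$ *mixed* if $0<y_{i\cdot}<n_i$. Let $Z$ be the number of mixed areas, and $Z_{i-}$ the number other than area $i$. For an integer $K\ge0$, put
$$\delta^0_i=\bar y_i-b_{Z_{i-}}(\bar y_i-\tfrac12),\qquad b_j=\frac4{mN_0^2}\exp(-2^{K-j}).$$
Shrinkage governed by a count of nondegenerate coordinates is familiar from the Poisson problem (see Hudson (1978)).

LEMMA 4.2. *Suppose that $2\le n_i\le N_0$. There is $c>0$, depending only on $N_0$, such that for all $p$,*
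$$E_p\{\|\delta^0-p\|^2-\|\bar y-p\|^2\}\le\exp(-2^K)-cm^{-2}P_p(Z>K).$$

Let $r_m=\lceil\log^4m\rceil$ and $\mathcal A=\{U\ge2/\log m,\ Z>K+r_m\}$. The *safeguarded EBP* $\delta^*$ equals $\hat p$ on $\mathcal A$ and $\delta^0$ otherwise.

THEOREM 4.1. *Suppose that $3\le n_i\le N_0$.*

i) *There is $m_0$, depending only on $N_0$, such that $\mathcal E(\delta^*)\le\exp(-2^K)$ for all $m\ge m_0$, all $K$ and every estimator $\hat\theta$.*

ii) *For each $\theta$ there are $\rho,c>0$ such that, for large $m$ and all $K$,*
$$P_\theta(\mathcal A^c)\le P_\theta(Z\le K+r_m)+P_\theta(|\hat\theta-\theta|>\rho)+e^{-cm}.$$

If $K=o(m)$, the first term on the right is exponentially small. The second is $o(m^{-1})$ for the truncated moment estimator of Jiang and Lahiri (2001), under the conditions of their Lemma 5.3. In that case the MSEs of $\delta_i^*$ and $\hat p_i$ differ by $o(m^{-1})$ in every area. Their second order MSE approximation and MSE estimator therefore remain valid for $\delta^*$ whenever they are valid for $\hat p$.

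The requirement of three observations cannot be dropped.

THEOREM 4.2. *Suppose that $n_i=2$ and $x_i=1$ for all $i$. There is $\theta$ such that every sequence of predictors with $\mathcal E(\delta)\to0$ satisfies $\liminf_mE_\theta\|\delta-\psi(\theta)\|^2>0$.*

## 5. The smallest possible tolerance

The next result is a quantitative form of the admissibility of $\bar y$. Its proof passes through successively less degenerate samples, as do stepwise Bayes arguments (Brown (1981)). Its hypothesis involves only the normal model, and is implied by $\mathcal E(\delta)\le\epsilon$.

THEOREM 5.1. *Let $2\le n_i\le N_0$ and $0<\epsilon\le1$. Suppose that $E_\theta\{\|\delta-p\|^2-\|\bar y-p\|^2\}\le\epsilon$ for $\beta=0$ and all $\sigma\ge1$. Then, for every sample $y$,*
$$\|\delta(y)-\bar y\|\le e^{Cm}\,\epsilon^{\,2^{-Z(y)-1}},$$
*where $C$ depends only on $N_0$.*

Letting $\epsilon\to0$ shows that no predictor dominates $\bar y$, even within the normal model. To state the trade-off, define
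$$\mathrm{RSL}_\theta(\delta)=\frac{E_\theta\|\delta-\psi(\theta)\|^2}{E_\theta\|\bar y-\psi(\theta)\|^2}.$$

COROLLARY 5.1. *Suppose that $3\le n_i\le N_0$ and that $\hat\theta$ is consistent. For every $\theta$ and every sequence of integers $K=K_m\ge0$,*
$$\inf\{\mathrm{RSL}_\theta(\delta):\ \mathcal E(\delta)\le\exp(-2^K)\}=P_\theta(Z\le K)+o(1),$$
*and $\delta^*$ attains the right side.*

The best attainable RSL thus rises from 0 to 1 as $\log_2\log(1/\epsilon)$ crosses the expected number of mixed areas, where $\epsilon$ is the tolerance. The rise takes place in a window of width of order $\sqrt m$.

## 6. Discussion

The lower bound in (3.1) equals $\Lambda_n$ for $n=2$ and $n=3$. We conjecture equality for all $n$, but have not proved it.

The guarantee of Theorem 4.1 concerns the average over areas under binomial sampling, and not each area separately. We have not tried to make $m_0$ small, so the theorem shows what is possible rather than giving a tuned procedure. Finally, all our results require area level covariates. With unit level covariates, in general more than one functional entering the MSE is unidentified, and Lemma 2.1 does not apply.

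## 7. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. For a twin $H$ we write $T=|t|$.

PROOF OF LEMMA 2.1. The first assertion holds because $p^jq^{n+1-j}$ has degree $n+1$ and leading coefficient $(-1)^{n+1-j}$. Let $d(k)=\psi(k)-k/n$, so that $\gamma_j=n\{d(j-1)-d(j)\}$. Since
$$E_p\{(Y/n-p)d(Y)\}=\frac{pq}n\frac{\partial}{\partial p}E_pd(Y)=-\frac1n\sum_{j=1}^nB_j\gamma_jp^jq^{n+1-j},$$
we have
$$\Pi(p)=-E_pd(Y)^2+\frac2n\sum_{j=1}^nB_j\gamma_jp^jq^{n+1-j}.\tag{7.1}$$
This is a polynomial of degree at most $n+1$, and its coefficient of $p^{n+1}$ is $2L$. Also $S_G=E_Gd(Y)^2=E_Hd(Y)^2$. Integrating (7.1) against $G$ and $H$ gives (2.2). □

PROOF OF LEMMA 3.1. Let $W(\eta)=\eta^2/2\sigma^2+n\log\cosh(\eta/2)$. For real $z$, $(\log M)''(z)$ is the variance of the density $f\propto e^{z\eta-W(\eta)}$. By the Cramér–Rao inequality it is at least $1/\sup W''=\sigma^2/(1+\tau/4)$. With (3.2), this gives the lower bound on $\gamma_j$. The upper bound holds because a binomial posterior mean is nondecreasing in $Y$.

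The variance is even in $z$. We show that it is nondecreasing for $z\ge0$, which is a reversed GHS inequality (compare Ellis and Newman (1978)). The mean $\bar\eta$ of $f$ is nonnegative, and $W''$ decreases in $|\eta|$. Hence $\log f(\bar\eta+v)-\log f(\bar\eta-v)$ is convex in $v\ge0$ and vanishes at 0. So $D(v)=f(\bar\eta+v)-f(\bar\eta-v)$ can change sign only from negative to positive. As $\int_0^\infty vD(v)\,dv=0$, either $D\equiv0$ or it does change sign, at $v_0$ say. In the latter case
$$(\log M)'''(z)=\int_0^\infty v(v^2-v_0^2)D(v)\,dv\ge0.$$

Put $\zeta_j=j-(n+1)/2-a$. By (3.2), $\sigma^2\gamma_j$ is the integral of $(\log M)''$ over $[\zeta_j-\frac12,\zeta_j+\frac12]$, which is nondecreasing in $|\zeta_j|$. Finally, $w_j$ is a constant multiple of $\int\cosh(\zeta_j\eta)\cosh^{-n-1}(\eta/2)e^{-\eta^2/2\sigma^2}d\eta$. □

PROOF OF THEOREM 3.1. The inequalities $\Lambda_2\ge2$ and $\Lambda_3\ge1/2$ are cases of the lower bound in (3.1), which is proved independently below. Since $\gamma_j\ge0$ and $w_j(H)\ge0$, (2.2) gives $\Lambda_n\le2$ for all $n$.

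Let $n\ge3$. Write $w_j(H)=w_j+e_jT$, where the signs $e_j$ alternate. The numbers $v_k=w_k+w_{k+1}$ are the same for $G$ and $H$. For $1\le j\le n$,
$$w_j(H)(v_{j-1}^{-1}+v_j^{-1})=E_H(p\mid Y=j-1)+1-E_H(p\mid Y=j)\le1.$$
For $H=G$ the left side equals $1-(1-\gamma_j)/n\ge(n-1)/n$. Thus $w_j(H)\le nw_j/(n-1)$, which means that
$$w_j\ge(n-1)T\quad\text{if }e_j=1,\ 1\le j\le n.\tag{7.2}$$

By Lemma 3.1, $(\gamma_j)$ is a nonnegative combination of indicators of sets $J\subset\{1,\dots,n\}$ with two properties: the complement $I$ of $J$ is an interval, and $w_j\ge w_i$ for $j\in J$, $i\in I$. By (2.2), it suffices to prove for each such set that
$$-4T\sum_{j\in J}e_jB_j\le\sum_{j\in J}B_jw_j.\tag{7.3}$$

If $I$ is empty, the left side is zero. Otherwise $J$ consists of an initial block, a final block, or both. Apart from one exceptional case, we prove (7.3) for each block separately. By the symmetry $j\leftrightarrow n+1-j$, it is enough to consider a block $\{1,\dots,l\}$ with $l+1\in I$.

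We have $\sum_{j\le l}e_jB_j=e_l\binom{n-2}{l-1}$, so we may assume $e_l=-1$. Then (7.2) gives $w_j\ge w_{l+1}\ge(n-1)T$ for $j\le l$. The block therefore satisfies (7.3) if
$$4\binom{n-2}{l-1}\le(n-1)\sum_{j\le l}B_j.$$
This holds for $n\ge5$, since $B_l\ge\binom{n-2}{l-1}$. It also holds for $(n,l)=(3,2),(4,2),(4,3)$.

There remains the case $n\in\{3,4\}$, $l=1$, $e_1=-1$. The Cauchy–Schwarz inequality under $H$ and (7.2) give
$$(w_1-T)(w_3-T)\ge(w_2+T)^2\ge n^2T^2,$$
and both factors on the left are nonnegative. If $3\in I$, then $w_1\ge w_3$. Hence $w_1\ge(n+1)T\ge4T$, as required.

The exceptional case is $I=\{2\}$, where we treat $J$ as a whole. The left side of (7.3) is $4(n-1)T$, and the last display gives $w_1+w_3\ge2(n+1)T$. For $n=3$ this is (7.3). For $n=4$ the right side of (7.3) is at least $(w_1+w_3)+2w_3\ge16T$. □

PROOF OF LEMMA 3.2. The location of the minimum follows by differentiation. Let $z=x+iy$ with $|x|\le n/2+nX$, and put $F(u,v)=(\cosh u+\cosh v)^{-n}$. Write $|M(z)|^2$ as a double integral in $(\eta,\eta')$ and substitute $\eta=u+v$, $\eta'=u-v$. This gives
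$$|M(z)|^2=2^{n+1}\int e^{2iyv-v^2/\sigma^2}\Psi(v)\,dv,\qquad \Psi(v)=\int e^{2xu-u^2/\sigma^2}F(u,v)\,du.$$
Up to a positive factor, the right side is the convolution of the Fourier transform $\hat\Psi$ with a normal density, evaluated at $2y$. Since $\hat\Psi$ is continuous and $\hat\Psi(0)>0$, it suffices to prove that $\hat\Psi\ge0$.

Fix a real $\omega$. We have $\hat\Psi(\omega)=2\int_0^\infty\kappa(u)\chi(u)\,du$, where
$$\kappa(u)=\frac{\cosh(2xu)\,e^{-u^2/\sigma^2}}{\sinh^nu},\qquad \chi(u)=\sinh^nu\int\cos(\omega v)F(u,v)\,dv.$$
The function $\kappa$ is nonincreasing, because $\kappa'/\kappa\le2|x|-2u/\sigma^2-n\coth u\le0$ by the definition of $X$.

Differentiation shows that $F_{uu}+2n\coth(u)F_u+n^2F=F_{vv}$. It follows that
$$\chi''+\phi\chi=0,\qquad \phi(u)=\omega^2-n(n-1)/\sinh^2u,$$
and $\phi$ is increasing. Moreover $\chi(0)=0$, and $\chi$ is positive just to the right of 0. Indeed, $F(0,v)$ is a multiple of $\cosh^{-2n}(v/2)$, whose Fourier transform is a convolution of positive functions.

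We now compare successive arches of $\chi$ by Sturm's method, as in Makai (1952). Let $u_1>0$ be a zero, which is necessarily simple, and put $\chi_\pm(v)=|\chi(u_1\pm v)|$. As long as both functions are positive,
$$(\chi_-'\chi_+-\chi_-\chi_+')'=\{\phi(u_1+v)-\phi(u_1-v)\}\chi_-\chi_+\ge0.$$
So $\chi_+/\chi_-$ is nonincreasing, and it starts from 1. Thus each arch is no longer than the preceding one and lies below its reflection. The integrals of $\kappa\chi$ over successive arches therefore alternate in sign, starting with a positive one, and do not increase in absolute value. Their sum is nonnegative. □

In the next proof we use the norm of the monic Jacobi polynomial (Szegő (1975), §4.3):
$$\min_{P\text{ monic},\ \deg P=r}\int_0^1P^2q^l\,dp=\frac1{2r+l+1}\binom{2r+l}r^{-2}.\tag{7.4}$$

PROOF OF THEOREM 3.2. *The lower bound.* Fix $a\in(0,1)$, put $\mu=-a\sigma^2$, and let $\sigma\to\infty$. Given $Y=k$, the density of $\eta$ is proportional to $e^{(k-a)\eta}(1+e^\eta)^{-n}e^{-\eta^2/2\sigma^2}$. Its mean has a finite limit for $1\le k\le n$ and tends to $-\infty$ for $k=0$. By (3.2), $\gamma_j/\gamma_1\to0$ for $j\ge2$. Also, the probability measure $d\nu=pq\,dG/V$ tends to the Beta$(1-a,1+a)$ distribution.

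Letting $a\to0$ slowly, we obtain a sequence of parameters along which $\gamma_j/\gamma_1\to0$ for $j\ge2$ and $\nu$ tends weakly to the uniform distribution. In particular, $w_1/V\to1/n$.

Take the twin $H$ associated with (2.3), with $\varpi=pq$ for odd $n$ and $\varpi=p$ for even $n$. Then $pq^n-Q$ has degree at most $n$, so $w_1-w_1(H)=E_GQ=T$. By (2.2),
$$1-S_H/S_G=2nT/V+o(1).$$
Here $T/V=\int P^2d\nu$ for odd $n$, and $T/V=\int P^2q^{-1}d\nu$ for even $n$, with $P$ monic of degree $\lfloor n/2\rfloor$.

As $T\le V$, the coefficients of $P$ stay bounded. Pass to a subsequence along which they converge. By lower semicontinuity, $\liminf T/V$ is at least the corresponding Lebesgue integral of the limiting polynomial. For even $n$ this integral is finite only if the polynomial is divisible by $q$. So (7.4), with $l=0$ or $l=1$, gives
$$\liminf T/V\ge\frac1n\binom{n-1}{\lfloor n/2\rfloor}^{-2},$$
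which proves the lower bound.

*The upper bound.* Since $\Lambda_n\le2$, we may take $n$ large. By symmetry assume $a\ge0$. Then $\gamma_1=\max_j\gamma_j$ by Lemma 3.1. All constants below are absolute.

*Step 1. A reduction.* We first show that $S_G\ge n^{-C}\gamma_1V$. For $\tau\le n^2$ this follows from Lemma 3.1 and (2.2). For $\tau>n^2$, use $nS_G\ge\gamma_1V\int q^{n-1}d\nu$. The density of $\nu$ in $p$ is proportional to $e^{-a\eta-\eta^2/2\sigma^2}$, so the integral is nondecreasing in $a$. At $a=0$, the interval $1/(2n)\le p\le1/n$ contributes at least $c/n$.

By (2.2), it now suffices to prove
$$T|L|\le n^C4^{-n}\gamma_1V.\tag{7.5}$$

Let $Q_+$ and $Q_-$ be polynomials of degree $n-1$, nonnegative on $[0,1]$, with leading coefficients $1$ and $-1$. From $0\le E_H(pqQ_\pm)=E_G(pqQ_\pm)\mp t$ we get
$$T\le V\max_\pm\int Q_\pm\,d\nu.\tag{7.6}$$
The monic Chebyshev polynomial of degree $n-1$ on $[0,1]$ has supremum norm $2\cdot4^{1-n}$. Adding it to and subtracting it from its norm, we obtain
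$$T\le16\cdot4^{-n}V.\tag{7.7}$$

*Step 2. The case $\tau\le10.8$.* Let $\varphi(\lambda)=E(1+\lambda e^{\sigma\xi})^{-n}$, where $\xi\sim N(0,1)$. This is the Laplace transform of a product of independent gamma and lognormal variables. Such a product has a hyperbolically completely monotone density, and hence is a generalized gamma convolution (Bondesson (1992), Theorems 5.1.1 and 5.1.2). That is,
$$-\varphi'(\lambda)/\varphi(\lambda)=b+\int(\lambda+v)^{-1}\,\Gamma(dv)$$
for some $b\ge0$ and some nonnegative measure $\Gamma$ on $(0,\infty)$. Since $-\lambda\varphi'/\varphi\le n$ for all $\lambda>0$, we have $b=0$, and $\Gamma$ has mass at most $n$.

Completing the square in the posterior density shows that $n\psi(k)=-\lambda\varphi'(\lambda)/\varphi(\lambda)$ at $\lambda=e^{\mu+k\sigma^2}$. Hence, with $h(x)=e^x/(1+e^x)$,
$$\psi(k)=\frac1n\int h(\mu+k\sigma^2-\log v)\,\Gamma(dv).$$
The Fourier transform of $h'$ is $\pi\omega/\sinh(\pi\omega)$. Therefore
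$$|L|\le\int_0^\infty\frac{|2\sin(\sigma^2\omega/2)|^n}{\sinh(\pi\omega)}\,d\omega.$$
For $x\ge0$, $2|\sin x|e^{-x/\sqrt3}\le\sqrt3\,e^{-\pi/(3\sqrt3)}<1$. So the numerator is at most $\sigma^2\omega\exp\{\tau\omega/(2\sqrt3)\}\le10.8\,\omega e^{3.12\omega}$, and $|L|\le C$. Since $\gamma_1\ge c$ in this case, (7.7) gives (7.5).

*Step 3. A bound on $L$ when $\tau>10.8$.* Let $k_0=\lceil\max(0,a-nX)\rceil$ and $A=\sum_{k\le k_0}\binom nk$. We claim that
$$|L|\le n^C\gamma_1A.\tag{7.8}$$
If $k_0>n/2$, this follows from $|L|\le n^{-1}\sum_jB_j\gamma_j\le2^{n-1}\gamma_1$.

Suppose $k_0\le n/2$. By Lemma 3.2, $R$ is analytic in the strip $k_0<\operatorname{Re}s<n$. Let $s_0=(k_0+n)/2$ and
$$\Phi(s)=R(s)-R(s_0)-R'(s_0)(s-s_0).$$
By (3.2) and convexity, $|\Phi'|\le n\sigma^2\gamma_1$ on the real interval $[0,n]$. Since $|M(z)|\le M(\operatorname{Re}z)$, it follows that $\operatorname{Re}\Phi\le n^2\sigma^2\gamma_1$ in the strip.

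Let $\mathcal C$ be the rectangular contour with sides on $\operatorname{Re}s=k_0+\frac12$, $\operatorname{Re}s=n-\frac12$ and $\operatorname{Im}s=\pm n$. The map $\zeta=\tan\{\pi(s-s_0)/(2(n-k_0))\}$ takes the strip onto the unit disc. On $\mathcal C$ it satisfies $1-|\zeta|\ge c/n$ and $|d\zeta/ds|\le C$. The Borel–Carathéodory inequality therefore gives $|\Phi'|\le Cn^4\sigma^2\gamma_1$ on $\mathcal C$.

The residue theorem yields the Nörlund–Rice formula
$$\sum_{k_0<k<n}(-1)^{n-k}\binom nk\Phi'(k)=\frac1{2\pi i}\oint_{\mathcal C}\frac{n!\,\Phi'(s)}{s(s-1)\cdots(s-n)}\,ds.$$
On a line $\operatorname{Re}s=k+\frac12$ with $0\le k<n$, the denominator has modulus at least $k!(n-k-1)!/4$. On the horizontal sides its modulus is at least $n^{n+1}$. So the sum is at most $n^C\sigma^2\gamma_1A$ in modulus. The terms with $k\le k_0$ or $k=n$ obey the same bound. By (3.2), the complete sum over $0\le k\le n$ is $-n\sigma^2L$. This proves (7.8).

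If $k_0\le1$, then (7.7) and (7.8) give (7.5). We may therefore assume $k_0\ge2$, so that $a>1$ and $k_0<a-nX+1$.

*Step 4. A matching bound on $T$.* Define $u>0$ by $\cosh u=1+\tau$ if $\tau\le n^2$, and let $u=\log n$ if $\tau>n^2$. In both cases $u\ge3$, $u/\tau\le0.3$ and $e^u\le2n^2+2$. We have
$$A\le e^{uk_0}(1+e^{-u})^n\le\exp\{u(a-nX+1)+ne^{-u}\}.\tag{7.9}$$

Let $\lambda=nu/\tau$, $l=\lfloor\lambda\rfloor$ and $f=e^{-a\eta-\eta^2/2\sigma^2}$. We use $dp=pq\,d\eta$, the inequality $pq\ge e^\eta/4$ for $\eta<0$, and $p\le e^\eta$. They give
$$\int_0^1f\,dp\ge c\,\sigma e^{(a-1)^2\sigma^2/2},\qquad pf\le(q/p)^\lambda e^{(a-1-\lambda)^2\sigma^2/2}.$$

Choose an integer $r$ with $n'=2r+l\in\{n-4,n-5\}$, and let $P$ attain (7.4). Take $Q_\pm$ to be $p^{l+2}P^2$ multiplied by $p$ or $q$ if $n'=n-4$, and by $p^2$ or $pq$ if $n'=n-5$. Since $\sigma^{-1}\le\sqrt n$, (7.6) gives
$$T/V\le n^C\binom{n'}r^{-2}\exp\{-u(a-1)+nu^2/(2\tau)\}.$$

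Put $x=l/n'$, which is at most $1/3$ for large $n$. The entropy bound for binomial coefficients gives
$$\binom{n'}r^{-2}\le(n'+1)^24^{-n'}\exp\big[n'\{(1+x)\log(1+x)+(1-x)\log(1-x)\}\big].$$
The expression in braces is at most $(49/48)x^2$. So, for large $n$, the right side is at most $n^C4^{-n}\exp(1.03\,nu^2/\tau^2)$. Combining this with (7.8) and (7.9), and absorbing $e^{2u}$ into $n^C$, we get
$$T|L|\le n^C4^{-n}\gamma_1Ve^{n\Delta},\qquad \Delta=-uX+e^{-u}+\frac{u^2}{2\tau}+\frac{1.03u^2}{\tau^2}.$$

If $\tau>n^2$, then $n\Delta\le C$, because $X\ge0$. If $\tau\le n^2$, then $X=(e^u-1)^{-1}+u/(2\tau)$ and $e^u-1\le2\tau+1$. Hence
$$\Delta\le\frac{u-1}{2\tau+1}\left\{1.03\cdot\frac u\tau\cdot\frac u{u-1}\Big(2+\frac1\tau\Big)-1\right\}\le0,$$
since $1.03\times0.3\times1.5\times2.1<1$. This proves (7.5). □

PROOF OF LEMMA 4.1. Choose $Q$ in (2.3) with leading coefficient of the same sign as $L$, either choice being allowed if $L=0$. Let $H$ be the associated twin. By (7.1), $\Pi-2|L|Q$ has degree at most $n$. It therefore equals $E_pg(Y)$, where $g$ is its vector of Bernstein coefficients. The polynomial is bounded by $1+2^{n+1}$ on $[0,1]$, so $g$ is bounded in terms of $n$. Since $Q\ge0$, we have $E_pg\le\Pi(p)$. Since $E_HQ=0$, Theorem 3.1 gives $E_Gg=E_Hg=S_H\ge S_G/2$. □

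PROOF OF LEMMA 4.2. As $Z_{i-}$ is independent of $\bar y_i$, the excess MSE in area $i$ is
$$E(b_{Z_{i-}}^2)\,E(\bar y_i-\tfrac12)^2-2E(b_{Z_{i-}})\,p_iq_i/n_i.$$
Here $p_iq_i/n_i=E\{\bar y_i(1-\bar y_i)\}/(n_i-1)\ge N_0^{-2}P(\text{area }i\text{ is mixed})$. Since $b_j$ increases with $j$, the average excess is at most
$$E\{b_Z^2/4-2Zb_{Z-1}/(mN_0^2)\}.$$
For $j\ge1$ we have $b_j^2/4=b_{j-1}/(mN_0^2)$. The average excess is thus at most $b_0^2/4-E(Zb_{Z-1})/(mN_0^2)$. Finally, $b_0^2/4\le\exp(-2^K)$, and $b_{Z-1}\ge4/(emN_0^2)$ when $Z>K$. □

PROOF OF THEOREM 4.1. i) Fix $p$. Let $\mathcal B$ be the event that, for some $\vartheta\in\Theta_m$,
$$\frac1m\sum_ig_i(y_{i\cdot};\vartheta)>\|\bar y-p\|^2-\|\psi(\vartheta)-p\|^2+\frac1{\log m}.$$
By Lemma 4.1 and Hoeffding's inequality, $P_p(\mathcal B)\le m\exp(-2c_1m/\log^2m)$, where $c_1>0$ depends only on $N_0$. On $\mathcal A\setminus\mathcal B$, for large $m$,
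$$\|\hat p-p\|^2\le\|\bar y-p\|^2-1/\log m\le\|\delta^0-p\|^2,$$
because $|\delta^0_i-\bar y_i|\le1/m$. Losses are at most 1. So, by Lemma 4.2, it suffices to show that $P_p(\mathcal A\cap\mathcal B)\le o(m^{-2})P_p(Z>K)$, uniformly in $p$ and $K$.

We may assume $K<m$, since otherwise $\mathcal A$ is empty. If $P_p(Z>K)\ge\exp(-c_1m/\log^2m)$, the bound on $P_p(\mathcal B)$ is enough. Otherwise we use the fact that the tail probabilities of a sum of independent Bernoulli variables are log-concave. This gives
$$P_p(\mathcal A)\le P_p(Z>K+r_m)\le P_p(Z>K)^{1+r_m/(K+1)}\le P_p(Z>K)\,e^{-c_1\log^2m}.$$

ii) The BPs, the marginal probabilities of $y_{i\cdot}$ and the model savings $S_i$ are continuous at $\theta$, uniformly in $i$. Also $S_i(\theta)\ge s_*$ for some $s_*>0$. By Lemma 4.1, we can choose $\rho$ so small that, whenever $\vartheta$ and $\hat\theta$ are within $\rho$ of $\theta$,
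$$E_\theta g_i(y_{i\cdot};\vartheta)\ge s_*/4,\qquad 2|\hat p_i-\psi_i(y_{i\cdot};\vartheta)|\le s_*/8.$$
For large $m$, $\Theta_m$ contains such a $\vartheta$. By Hoeffding's inequality, $P_\theta(U<s_*/16,\ |\hat\theta-\theta|\le\rho)\le e^{-cm}$, and the result follows. □

PROOF OF THEOREM 4.2. Since $\Lambda_2>1$, there are $\theta$ and a twin $H$ with $S_H<0$. Suppose that $E_\theta\|\delta-\psi(\theta)\|^2\to0$ along a subsequence. The same is then true when the $p_i$ are drawn independently from $H$, because the data have the same distribution. Under $H$, the average excess MSE of $\delta$ over $\bar y$ therefore tends to $-S_H>0$ along this subsequence. This excess is at most $\mathcal E(\delta)$, a contradiction. □

PROOF OF THEOREM 5.1. Let $\beta=0$ and $v=1/\sigma\in(0,1]$. A mixed response pattern in one area has probability between $cv$ and $Cv$. Each of the other two patterns has probability at least $c$. Hence
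$$c^mv^{Z(y)}\le P_\theta(y)\le C^mv^{Z(y)}.$$
Also $|E(\alpha_i\mid y)|\le C\sigma$. For a mixed area this posterior mean is bounded, and otherwise it is at most $E|\alpha_i|/c$. By (3.2), $\|\psi(\theta)-\bar y\|\le Cv$.

Put $D(y)=\|\delta(y)-\bar y\|$. The excess MSE equals $E_\theta\{\|\delta-\psi(\theta)\|^2-\|\bar y-\psi(\theta)\|^2\}$, so the hypothesis implies $E_\theta D^2\le\epsilon+CvE_\theta D$. There are at most $2^{N_0m}$ samples. Therefore $f(v)=\max_yv^{Z(y)}D(y)$ satisfies
$$f(\sqrt v)^2\le B\max\{\epsilon,\ vf(v)\},\qquad B=e^{Cm}.$$

Let $v_l=\epsilon^{2^{-l}}$. We show by induction that $f(v_l)\le Bv_l^l$. For $l=0$ this holds because $D\le1$. Since $\epsilon=v_l^{2^l}\le v_l^{l+1}$, the bound for $l$ gives $f(v_{l+1})^2\le B^2v_l^{l+1}$, which is the bound for $l+1$. Taking $l=Z(y)+1$, we obtain $D(y)\le Bv_l$. □

PROOF OF COROLLARY 5.1. The variable $W=\|\bar y-\psi(\theta)\|^2$ has mean at least $s_*$ and variance at most $1/m$. Hence $E_\theta(W1_{\mathcal D})/E_\theta W=P_\theta(\mathcal D)+o(1)$, uniformly over events $\mathcal D$. The variance of $Z$ is of exact order $m$. By the Berry–Esseen theorem, changing $K$ by $O(\log^4m)$ changes $P_\theta(Z\le K)$ by $o(1)$.

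If $\mathcal E(\delta)\le\exp(-2^K)$, Theorem 5.1 gives $\|\delta-\bar y\|\le e^{Cm-m^2}$ on the event $\{Z\le K-1-2\log_2m\}$. Thus $\mathrm{RSL}_\theta(\delta)\ge P_\theta(Z\le K)-o(1)$, uniformly in $\delta$. Conversely,
$$E_\theta\|\delta^*-\psi(\theta)\|^2\le E_\theta\|\hat p-\psi(\theta)\|^2+E_\theta(W1_{\mathcal A^c})+O(m^{-1}).$$
The first term tends to zero by consistency, and Theorem 4.1 completes the proof. □
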